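# Severe inconsistency of Gibbs-type and multinomial mixtures for the number of clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data come from a finite mixture, the number of clusters in a Bayesian mixture model is often read as an estimate of the number of components. For Gibbs-type processes and their finite-dimensional versions, the general results available say only that the posterior probability of the true number stays below one. We show that it tends to zero almost surely, without differentiability or conjugacy assumptions. For a Gibbs-type process, the partition condition of Miller and Harrison forces the posterior to escape to infinity. The condition is also necessary: when it fails, some Gaussian mixture is consistent along a subsequence. Contrary to an earlier claim, it does fail for some Gibbs-type processes. We also find the exact limit of the posterior odds between numbers of clusters, which does not depend on the kernel. For multinomial processes with $K$ components, the posterior concentrates on $K$ clusters.

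**Keywords:** Clustering; Gibbs-type process; Overfitted mixtures; Posterior inconsistency

## 1 Introduction

**Motivation.** Suppose that $n$ observations are drawn from a mixture with $K_0$ components and fitted with a larger mixture, finite or infinite. Let $K_n$ be the number of occupied components and $\Pi_n$ the posterior. With a prior on the number of components, $K_0$ can be estimated consistently (Nobile, 1994). For many other priors it is known that $\limsup_n\Pi_n(K_n=K_0)<1$. This leaves the size of the error open, since it allows a limit of $0.99$. Following Miller and Harrison (2013), we call the inconsistency *severe* when the limit is zero.

**Asymptotic properties of the number of clusters.** Miller and Harrison (2013) prove severe inconsistency for a Dirichlet process mixture fitted to standard normal data. Miller and Harrison (2014) obtain the weaker conclusion $\limsup<1$ for Dirichlet and Pitman–Yor mixtures with many kernels. Alamichel, Bystrova, Arbel and Kon Kam King (2022) state it for all Gibbs-type processes with discount in $[0,1)$ and for three multinomial processes. They leave general normalized infinitely divisible processes open.

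More is known in special cases. Yang et al. (2019) bound from below the posterior odds of one more cluster in univariate Gaussian location mixtures. They argue that these odds diverge for a Dirichlet process whose uniform base measure covers the data. Ascolani (2026) shows that $K_n$ is of order $\log n$ in posterior probability under a Dirichlet process. That result assumes a smooth location kernel, a compact parameter space and a large enough concentration parameter. A prior on the concentration parameter restores consistency in some Dirichlet process mixtures (Ascolani et al., 2023), while Lawless et al. (2023) find that inconsistency persists with a fixed positive discount.

**Contributions and outline.** We strengthen the inconsistency results of Alamichel et al. (2022) in the well-specified setting (see Table 1).

- For Gibbs-type processes, the Miller–Harrison condition at $K_0$ implies $\Pi_n(K_n\le k)\to0$ almost surely for every $k$ (Theorem 3).
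- That condition is necessary (Theorem 6) and can fail (Proposition 7). This corrects Proposition 1 of Alamichel et al. (2022).
- For multinomial processes, $\Pi_n(K_n=K)\to1$ almost surely (Theorem 5).
- We bound the posterior odds between numbers of clusters from below (Theorem 2). The bound is asymptotically exact for a positive discount and kernels with a common support (Proposition 8).

*Table 1. Behaviour of $\Pi_n(K_n=K_0)$. The last column assumes Conditions 2 and 3 below.*

| Prior | Earlier general result | This article |
|---|---|---|
| Dirichlet, Pitman–Yor, normalized generalized gamma | $\limsup<1$ | limit $0$, and the mass escapes to infinity |
| Any Gibbs-type process with positive discount | $\limsup<1$ claimed | limit $0$ in every model, or $\limsup=1$ in some model |
| Dirichlet and generalized gamma multinomial ($\beta>0$) | $\limsup<1$ | limit $0$, and the mass goes to $K$ |
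| Pitman–Yor multinomial | $\limsup<1$ | the same, for a continuous kernel on a compact parameter space |
| Normalized infinitely divisible multinomial | open | the same, under (4) |

Section 2 presents the models. Section 3 contains the inconsistency results and Section 4 their converses. Proofs are in the appendix.

## 2 Mixture models and mixing measures

### 2.1 Partition-based model

Let $f(x\mid\theta)$, $\theta\in\Theta$, be jointly measurable densities with respect to a $\sigma$-finite measure on $\mathcal X\subset\mathbb R^p$. The mixing measure is $G=\sum_c w_c\delta_{\theta_c}$. Its atoms are i.i.d. from a base measure $\pi$ and independent of the weights. Labels $z_i$ are drawn independently from the weights, and $X_i\sim f(\cdot\mid\theta_{z_i})$. We write $\Pi$ for the joint law and $\Pi_n=\Pi(\cdot\mid X_{1:n})$.

The labels define an unordered partition $A$ of $[n]=\{1,\dots,n\}$ with $K_n$ blocks. Its prior probability $p(A)=p(n_1,\dots,n_k)$ depends only on the block sizes, and
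$$\Pi_n(A)\propto p(A)\prod_{S\in A}m(X_S),\qquad m(X_S)=\int\prod_{i\in S}f(X_i\mid\theta)\,\pi(d\theta).$$

### 2.2 Gibbs-type processes

A Gibbs-type process with discount $\sigma\in[0,1)$ has
$$p(n_1,\dots,n_k)=V_{n,k}\prod_{c=1}^k(1-\sigma)_{n_c-1},$$
where $(x)_j$ is the rising factorial (Gnedin and Pitman, 2006). For $\sigma=0$ we take the Dirichlet process, $V_{n,k}=\alpha^k/(\alpha)_n$.

For $\sigma>0$, let $f_\sigma$ be the density with Laplace transform $e^{-\lambda^\sigma}$. The process is specified by a function $h\ge0$ with $\int hf_\sigma=1$, through (Pitman, 2003)
$$g_k(n):=\Gamma(n-k\sigma)V_{n,k}=\sigma^k\int_0^\infty\!\!\int_0^1 t^{-k\sigma}(1-x)^{n-k\sigma-1}h(t)f_\sigma(xt)\,dx\,dt.\tag{1}$$
Thus $g_k$ is a moment sequence of a measure with full support on $(0,1)$. It is decreasing and log-convex, and $g_k(n)=e^{-o(n)}$.

The Pitman–Yor process has $h(t)\propto t^{-\alpha}$ with $\alpha>-\sigma$, and $V_{n,k+1}/V_{n,k}=\alpha+k\sigma$. The normalized generalized gamma (NGG) process has an exponentially decreasing $h$.

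### 2.3 Finite-dimensional processes

Multinomial processes have $K$ weights $w_c=J_c/T$, where $T=J_1+\dots+J_K$ (Lijoi et al., 2020, 2024). In the normalized infinitely divisible multinomial (NIDM) process, the $J_c$ are i.i.d. with Laplace transform $e^{-\psi/K}$, where
$$\psi(v)=\int_0^\infty(1-e^{-vs})\rho(s)\,ds .$$
The choice $\rho(s)=\alpha s^{-1}e^{-s}$ gives the Dirichlet multinomial process, and $\rho(s)\propto s^{-1-\sigma}e^{-\beta s}$ gives the NGG multinomial process. By $K=\infty$ we mean the normalized random measure whose jumps have intensity $\rho$.

In the Pitman–Yor multinomial process, $(J_1,\dots,J_K)$ has density proportional to $T^{-\alpha}\prod_cf_\sigma(J_c)$. This follows from the representation of Pitman and Yor (1997). The case $\alpha=0$ is the NGG multinomial process with $\beta=0$.

## 3 Inconsistency results

### 3.1 The theorem of Miller and Harrison, and our conditions

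Let $c_n(k)=\frac{k+1}{n}\max p(A)/p(B)$. The maximum runs over partitions $A$ of $[n]$ into $k$ blocks and partitions $B$ obtained from $A$ by detaching one index as a new block.

**Condition 1** (at $k$). $\limsup_n c_n(k)<\infty$.

**Theorem 1** (Miller and Harrison, 2014). *If Condition 1 holds at $k$ and the marginals $m(X_S)$ satisfy Condition 4 of that paper, then $\limsup_n\Pi_n(K_n=k)<1$ almost surely.*

Miller and Harrison verify their Condition 4 for, among others, the Gaussian location kernel with any base measure.

For a Gibbs-type process, $c_n(k)=\frac{(k+1)(n-k-\sigma)}{n}\frac{V_{n,k}}{V_{n,k+1}}$. Hence Condition 1 at $k$ is equivalent to $\gamma_k>0$, where
$$\gamma_k:=\liminf_n\frac{V_{n,k+1}}{V_{n,k}}=\liminf_n\, n\Big(\frac{g_k(n)}{g_k(n+1)}-1\Big).\tag{2}$$
The second equality follows from the recursion $V_{n,k}=(n-k\sigma)V_{n+1,k}+V_{n+1,k+1}$.

We replace their Condition 4 by the usual hypotheses for density consistency (Schwartz, 1965), required only of finite mixtures. Let $\mathcal F_k$ be the set of mixture densities with at most $k$ components.

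**Condition 2.** The data are i.i.d. with density $f_0=\sum_{c\le K_0}w_c^0f(\cdot\mid\theta^0_c)$, and:

- (i) $f_0$ is not in the $L^1$-closure of $\mathcal F_{K_0-1}$.
- (ii) $\pi\{\theta:\mathrm{KL}(f(\cdot\mid\theta_c^0),f(\cdot\mid\theta))<\varepsilon\}>0$ for all $c$ and all $\varepsilon>0$.
- (iii) For all $k$ and $\varepsilon>0$, there are $N$ and $D\subset\mathcal X^N$ such that $P_{f_0}^N(D)\le1/4$, and $P_f^N(D)\ge3/4$ for every $f\in\mathcal F_k$ with $\|f-f_0\|_1>\varepsilon$.

Part (iii) holds for every discrete kernel, every exponential family, and every continuous kernel on a compact $\Theta$ (Appendix C). Next, set
$$a(\theta)=\int_{\{f_0>0\}}f(x\mid\theta)\,dx,\qquad a_\ell=\int a(\theta)^\ell\,\pi(d\theta).$$

**Condition 3.** $a(\theta)=1$ for $\pi$-almost every $\theta$.

This holds whenever the components have a common support. For example, Conditions 2 and 3 hold for multivariate Gaussian mixtures, with known or unknown covariances, under any base measure whose support contains the true atoms.

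### 3.2 Gibbs-type processes

Define
$$\Lambda=\sum_{\ell\ge1}\frac{(1-\sigma)_{\ell-1}}{\ell!}\,a_\ell .$$
Condition 2(ii) gives $\Lambda>0$. Under Condition 3, $\Lambda=1/\sigma$, read as $\infty$ when $\sigma=0$.

**Theorem 2** (Posterior odds). *Assume Condition 2 and consider a Gibbs-type process with $\sigma\in[0,1)$. Then $\Pi_n(K_n<K_0)\to0$ almost surely. For $k\ge K_0$ and $0<\zeta<\Lambda$, there is $\delta>0$ such that almost surely, for all large $n$ and all $1\le j\le\delta n$,*
$$\frac{\Pi_n(K_n=k+j)}{\Pi_n(K_n=k)}\ \ge\ \frac{V_{n,k+j}}{V_{n,k}}\,\frac{\zeta^j}{(k-K_0+1)_j}.\tag{3}$$
*Neither $\delta$ nor the random threshold on $n$ depends on the array $V$.*

The case $j=1$ already makes Theorem 1 quantitative, without Condition 3:
$$\limsup_n\Pi_n(K_n=k)\le\Big(1+\frac{\gamma_k\Lambda}{k-K_0+1}\Big)^{-1}.$$
Using the whole range of $j$ gives our main result.

**Theorem 3** (Gibbs-type processes). *Assume Conditions 2 and 3 and consider a Gibbs-type process with $\sigma\in[0,1)$.*

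*(a) If Condition 1 holds at $K_0$, then almost surely*
$$\Pi_n(K_n\le k)\to0\quad\text{for every }k.$$

*(b) Condition 1 holds at $K_0$ for the Dirichlet process, and whenever $t^\alpha h(t)$ is nonincreasing for some $\alpha>-K_0\sigma$. This covers all Pitman–Yor and NGG processes.*

*(c) If $K_0\ge2$, then for every $h$ and $k$, $\liminf_n\Pi_n(K_n\le k)=0$ almost surely.*

Since Theorem 2 is uniform in $V$, it also applies to tuned hyperparameters.

**Corollary 4.** *Assume Conditions 2 and 3, with $K_0\ge2$. Fix $\sigma\in(0,1)$ and let $\Pi_n^\alpha$ be the Pitman–Yor posterior. For each $k\ge K_0$, $\sup_{\alpha>-\sigma}\Pi_n^\alpha(K_n=k)\to0$ almost surely.*

Severe inconsistency therefore persists under any prior on $\alpha$ and any data-dependent choice of $\alpha$.

### 3.3 Multinomial processes

**Theorem 5** (Multinomial processes). *Assume Conditions 2 and 3, and let $K_0<K<\infty$. Then*
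$$\Pi_n(K_n=K)\to1\quad\text{almost surely}$$
*for each of the following priors.*

*(a) A NIDM process with*
$$\liminf_{s\to0}s\rho(s)>0,\qquad \int_1^\infty e^{bs}\rho(s)\,ds<\infty\ \text{ for some }b>0.\tag{4}$$
*This includes the Dirichlet multinomial process for every $\alpha>0$ and the NGG multinomial process for every $\beta>0$.*

*(b) A Pitman–Yor multinomial process with $\sigma\in(0,1)$ and $\alpha>-\sigma$, provided that $\Theta$ is a compact metric space and $f(x\mid\theta)$ is positive and continuous in $\theta$.*

*If $K=\infty$ and (4) holds, then $\Pi_n(K_n\le k)\to0$ almost surely for every $k$.*

Rousseau and Mengersen (2011) show that superfluous Dirichlet weights vanish when $\alpha/K$ is small. By Theorem 5, all superfluous components are nevertheless occupied in the limit, however small the fixed value of $\alpha/K$.

The proofs are in Appendix A. Miller and Harrison (2014) detach one observation from a cluster and lose a kernel-dependent constant. We detach many small blocks at once, after summing over the labels of their members, so that the loss per block is arbitrarily small. This precision is needed when $\sigma>0$: for the Pitman–Yor process, the right side of (3) is summable in $j$ for every $\zeta<1/\sigma$. The new blocks are handled with the strong law for U-statistics, an idea taken from the one-component example of Miller and Harrison (2013).

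## 4 Converse results

### 4.1 Consistency along a subsequence

**Theorem 6.** *Consider a Gibbs-type process with $\sigma\in(0,1)$ for which Condition 1 fails at $K_0$, and take the kernel $\mathcal N(\theta,1)$. There are a base measure with a smooth positive density and integers $n_1<n_2<\cdots$ such that, for Lebesgue-almost every $(w^0,\theta^0)$ with $K_0$ components,*
$$\Pi_{n_i}(K_{n_i}=K_0)\to1\quad\text{almost surely}.$$

By Theorems 3 and 6, the following are equivalent for $\sigma\in(0,1)$ and any $K_0$:

1. Condition 1 holds at $K_0$.
2. $\limsup_n\Pi_n(K_n=K_0)<1$ almost surely in every model satisfying Conditions 2 and 3.
3. $\Pi_n(K_n\le k)\to0$ almost surely for all $k$ in every such model.

These properties are not automatic.

**Proposition 7.** *Let $\chi\ge0$ be a nonzero smooth function supported in $[1,2]$, and let $t_i=2^{4^i}$. For every $\sigma\in(0,1)$, the Gibbs-type process with*
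$$h(t)\propto e^{-t}+\sum_{i\ge1}\chi(t/t_i)$$
*violates Condition 1 at every $k$.*

Proposition 1 of Alamichel et al. (2022) asserts Condition 1, and the conclusion of Theorem 1, for all Gibbs-type processes. By Proposition 7 and Theorem 6, both fail for this smooth, positive and bounded $h$. The Laplace approximation in their proof presupposes regular behaviour of $h$ at infinity. Theorem 3(b) confirms their assertion for the standard processes.

### 4.2 Exact limit of the posterior odds

**Proposition 8.** *Let $\sigma\in(0,1)$. Suppose that Conditions 2 and 3 hold for almost every $(w^0,\theta^0)$ under $dw\otimes\pi^{K_0}$. Draw $(w^0,\theta^0)$ from a law absolutely continuous with respect to this measure. Then, for each $j\ge1$,*
$$\frac{V_{n,K_0}}{V_{n,K_0+j}}\,\frac{\Pi_n(K_n=K_0+j)}{\Pi_n(K_n=K_0)}\to\frac1{\sigma^j\,j!}\quad\text{in probability}.$$

So the constant $\Lambda=1/\sigma$ in Theorem 2 cannot be increased. For the Pitman–Yor process and $k\ge K_0$,
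$$\frac{\Pi_n(K_n=k+1)}{\Pi_n(K_n=k)}\to\frac{\alpha+k\sigma}{\sigma(k+1-K_0)}.$$
The limit involves neither the kernel, the base measure nor the dimension. The results of this section are proved in Appendix B.

## 5 Discussion

For well-specified kernels with a common support, the condition known to prevent consistency of a Gibbs-type mixture drives all posterior mass to infinity. For a positive discount, no weaker condition on the prior can do so in every model. Finite-dimensional versions move the mass to the truncation level.

Theorem 1 allows misspecified or dependent data, which our results do not. We give no rate of escape, and the simulations of Alamichel et al. (2022) with $\alpha/K=0.01$ suggest that it can be very slow. Finally, we have not removed the compactness assumption from Theorem 5(b).

## Appendix A. Proofs of the results of Section 3

Condition 2 is assumed throughout, and $\mathbb E_0$ denotes expectation under the true law. "Exponentially small" means $O(e^{-bn})$ for some $b>0$. Put
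$$R(S)=\frac{m(X_S)}{\prod_{i\in S}f_0(X_i)},\qquad Z_n(k)=\sum_{|A|=k}p(A)\prod_{S\in A}R(S),\qquad Z_n=\sum_kZ_n(k).$$
Then $\Pi_n(K_n=k)=Z_n(k)/Z_n$ and $\mathbb E_0R(S)=a_{|S|}\le1$.

By Markov's inequality and the Borel–Cantelli lemma, nonnegative variables with exponentially small means are almost surely exponentially small.

### A.1 Three lemmas

The first lemma is the classical argument of Schwartz (1965).

**Lemma A1.** *The following hold for each prior in Theorems 2 and 5.*

*(a) For every $\varepsilon>0$, almost surely $\sum_{k\le K_0}Z_n(k)\ge e^{-\varepsilon n}$ for large $n$.*

*(b) Let $B_n$ be events determined by $X_{1:n}$ that almost surely hold for large $n$. If $\Pi(E_n\cap B_n)$ is exponentially small, then $\Pi_n(E_n)\to0$ almost surely.*

*Proof.* With positive prior probability, some $K_0$ distinct weights satisfy $w_c\ge e^{-\varepsilon/3}w_c^0$. For Gibbs-type processes, this holds because the first $K_0$ size-biased weights have a positive density (Pitman, 2003). For the other priors, $K_0$ unnormalized weights can lie near any prescribed small values while the remaining mass is arbitrarily small. By countable additivity we may fix the indices, say $1,\dots,K_0$.

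Let $E$ be the event that, in addition, each $\theta_c$ lies in the set of Condition 2(ii) with radius $\varepsilon/3$. Then $\Pi(E)>0$. Keeping only labels in $[K_0]$ gives
$$\sum_{k\le K_0}Z_n(k)\ge e^{-\varepsilon n/3}\int_E\prod_{i\le n}\frac{\sum_cw_c^0f(X_i\mid\theta_c)}{f_0(X_i)}\,d\Pi.$$
Jensen's inequality, the strong law and the convexity of KL yield (a).

Part (b) follows from (a) and $\mathbb E_0[Z_n\Pi_n(E_n)1_{B_n}]\le\Pi(E_n\cap B_n)$. ∎

Fix $k$. Let $\Delta_k$ be the open simplex with Lebesgue measure $du$, which is a unit point mass if $k=1$. For $u\in\Delta_k$ and $\theta\in\Theta^k$, put $f_{u,\theta}=\sum_cu_cf(\cdot\mid\theta_c)$. Let $P_{u,\theta}$ be the law of i.i.d. pairs $(z_i,X_i)$ from this mixture. Let $O_n$ be the event that all $k$ labels occur in $z_{1:n}$.

Let $d>0$ be the $L^1$ distance from $f_0$ to $\mathcal F_{K_0-1}$, with $d=1$ if $K_0=1$, and put $\tau=d/(8k)$. Given $\eta\in(0,1)$ and the data, call $(u,\theta,z)$ *good* if

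- (G1) $f_{u,\theta}(X_i)>(1+\eta)f_0(X_i)$ for at most $\eta n$ indices $i$, and
- (G2) at least $K_0$ labels are each used at least $\tau n$ times.

**Lemma A2.** *There are events $B_n$ as in Lemma A1(b) such that $P_{u,\theta}(B_n,\text{not good})$ and $P_{u,\theta}(B_n,\text{not good}\mid O_n)$ are exponentially small, uniformly in $(u,\theta)$.*

*Proof.* Take $N$ and $D$ from Condition 2(iii) with $\varepsilon=\min(d/2,\eta^2/4)$. Cut the sample into $\lfloor n/N\rfloor$ batches of size $N$. Let $B_n$ be the event that at most half of the batches fall in $D$. Under the true law, $B_n$ holds eventually.

Write $f=f_{u,\theta}$. If $\|f-f_0\|_1>\varepsilon$, each batch falls in $D$ with probability at least $3/4$.

Suppose instead that $\|f-f_0\|_1\le\varepsilon$, which forces $k\ge K_0$. Then
$$P_f\{f>(1+\eta)f_0\}\le\frac{1+\eta}{\eta}\int(f-f_0)_+\le\frac\eta4 .$$
Also, the $K_0$-th largest weight $u_*$ is at least $2\tau$. This is clear if $K_0=1$. Otherwise, move all but the $K_0-1$ largest weights onto the largest one. The result lies in $\mathcal F_{K_0-1}$, so $d\le d/2+2ku_*$.

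In both cases, the event $E=\{B_n,\text{not good}\}$ forces one of at most $k+1$ binomial counts to deviate from its mean by a fixed multiple of $n$. Hoeffding's inequality gives the first claim. The bound remains exponentially small if $k$ of the pairs are altered.

Finally, summing over distinct indices,
$$P_{u,\theta}(E\cap O_n)\le\Big(\prod_cu_c\Big)\sum_{i_1,\dots,i_k}P_{u,\theta}(E\mid z_{i_c}=c\text{ for all }c).$$
Since $\prod_cu_c\le P_{u,\theta}(O_n)$, conditioning on $O_n$ costs at most a factor $n^k$. ∎

Let $\nu_n$ be symmetric measures on $\Delta_k$, possibly infinite. For any positive integers $n_1,\dots,n_k$, put
$$\tilde p_n(n_1,\dots,n_k)=\int\prod_cu_c^{n_c}\,\nu_n(du).$$
Call $(\nu_n)$ *admissible* if $\tilde p_n\le p$ on the partitions of $[n]$ into $k$ blocks, and the sum of $p-\tilde p_n$ over those partitions is exponentially small.

**Lemma A3.** *Let $(\nu_n)$ be admissible.*

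*(a) If $k<K_0$, then $Z_n(k)$ is almost surely exponentially small.*

*(b) Let $k\ge K_0$, $\kappa_1,\dots,\kappa_L\ge0$ and $0<\zeta<\sum_{\ell\le L}\kappa_\ell a_\ell$. There are $\delta>0$ and an almost surely exponentially small sequence $\epsilon_n$ such that the following holds almost surely for all large $n$. Suppose that $1\le j\le\delta n$, $W\ge0$, and*
$$p(n_1,\dots,n_k,\ell_1,\dots,\ell_j)\ge W\,\tilde p_n(n_1,\dots,n_k)\prod_{i=1}^j\frac{\kappa_{\ell_i}\ell_i!}{n^{\ell_i}}\tag{5}$$
*for all positive sizes with sum $n$ and all $\ell_i\le L$. Then*
$$Z_n(k+j)\ge\frac{W\zeta^j}{(k-K_0+1)_j}\,\big(Z_n(k)-\epsilon_n\big).$$

*Proof.* **Step 1: good triples carry the mass.** On triples with $z:[n]\to[k]$ onto, define the measure
$$\mathsf M_n(du,d\theta,z)=\frac1{k!}\prod_{i\le n}\frac{u_{z_i}f(X_i\mid\theta_{z_i})}{f_0(X_i)}\,\nu_n(du)\,\pi^k(d\theta).$$
Its total mass is $Z_n(k)$ with $p$ replaced by $\tilde p_n$. For a fixed $\eta$, put $\epsilon_n=Z_n(k)-\mathsf M_n(\text{good})\ge0$. Then
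$$\mathbb E_0[\epsilon_n1_{B_n}]\le\sum_{|A|=k}(p-\tilde p_n)(A)+\frac1{k!}\int P_{u,\theta}(O_n,B_n,\text{not good})\,d\nu_n\,d\pi^k .$$
Moreover $\frac1{k!}\int P_{u,\theta}(O_n)\,d\nu_n\,d\pi^k=\sum_{|A|=k}\tilde p_n(A)\le1$. By Lemma A2, $\epsilon_n$ is almost surely exponentially small. No triple is good when $k<K_0$, which proves (a).

**Step 2: the gain from one block.** For $S\subset[n]$ with $1\le|S|=\ell\le L$, put
$$\omega(S)=\frac{\kappa_\ell\,\ell!\,R(S)}{(1+\eta)^\ell n^\ell}.$$
Choose $M$ with $\sum_\ell\kappa_\ell\,\mathbb E_0\min(R([\ell]),M)>\zeta$. A set $F$ meets at most $|F|n^{\ell-1}/(\ell-1)!$ sets of size $\ell$. So, for every $F$ with $|F|\le2\eta n$,
$$\sum_{S\cap F=\emptyset}\omega(S)\ge\sum_{\ell\le L}\frac{\kappa_\ell}{(1+\eta)^\ell}\Big[\frac{\ell!}{n^\ell}\sum_{|S|=\ell}\min(R(S),M)-2\eta\ell M\Big].\tag{6}$$
By the strong law for U-statistics, the right side converges almost surely to a constant. Fix $\eta$ so small that this constant exceeds $\zeta$, and put $\delta=\min(\eta,\tau)/(2L)$.

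**Step 3: removing observations.** For a good triple, let $F_0$ consist of the exceptional indices in (G1) and the first occurrence of each label. Thus $|F_0|\le\eta n+k$.

For $|S|\le L\delta n$, let $Y(S)=\sum_A\tilde p_n(A)\prod_{S'\in A}R(S')$. The sum runs over partitions of $[n]\setminus S$ into $k$ blocks, at least $K_0$ of which are larger than $L$. We claim that, for large $n$,
$$Y(S)\ge(1+\eta)^{-|S|}\,\mathsf M_n(\text{good},\,F_0\cap S=\emptyset).\tag{7}$$
Indeed, for a triple counted on the right, the restriction of $z$ to $[n]\setminus S$ is onto. It also uses $K_0$ labels at least $\tau n/2>L$ times each. Summing over the labels of the indices in $S$ contributes at most $\prod_{i\in S}f_{u,\theta}(X_i)/f_0(X_i)\le(1+\eta)^{|S|}$. The integral of the remaining factors is at most $Y(S)$.

**Step 4: counting.** Consider ordered families of disjoint nonempty sets $S_1,\dots,S_j$ of size at most $L$. Complete each family by a partition counted in $Y(\bigcup_iS_i)$. A resulting partition of $[n]$ has at most $k+j-K_0$ blocks of size at most $L$. It therefore arises at most $(k-K_0+1)_j$ times. By (5) and (7),
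$$(k-K_0+1)_j\,Z_n(k+j)\ge W\int_{\text{good}}\ \sum_{(S_i)\text{ avoiding }F_0}\ \prod_{i\le j}\omega(S_i)\ d\mathsf M_n .$$
Sum over $S_j,S_{j-1},\dots,S_1$ in turn. At each stage the excluded set has at most $\eta n+k+L\delta n\le2\eta n$ elements, so (6) gives a factor of at least $\zeta$. The right side is thus at least $W\zeta^j(Z_n(k)-\epsilon_n)$. ∎

### A.2 Gibbs-type processes

*Proof of Theorem 2.* Take
$$\nu_n(du)=\frac{V_{n,k}\,\Gamma(n-k\sigma)}{\Gamma(1-\sigma)^{k}}\prod_cu_c^{-1-\sigma}\,du.$$
If $\sum_cn_c=n-r$, the Dirichlet integral gives
$$\tilde p_n(n_1,\dots,n_k)=V_{n,k}\frac{\Gamma(n-k\sigma)}{\Gamma(n-r-k\sigma)}\prod_c(1-\sigma)_{n_c-1}\le n^rV_{n,k}\prod_c(1-\sigma)_{n_c-1},$$
with equality when $r=0$. So $(\nu_n)$ is admissible. For every $L$, (5) holds with $W=V_{n,k+j}/V_{n,k}$ and $\kappa_\ell=(1-\sigma)_{\ell-1}/\ell!$. Lemmas A1(a) and A3(a) give $\Pi_n(K_n<K_0)\to0$.

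The ratio $Z_n(k)/V_{n,k}$ does not depend on $V$. It therefore suffices to prove (3) for one array, and we take $V_{n,k+1}/V_{n,k}=1+k\sigma$.

The same two lemmas give $Z_n(K_0)\ge e^{-o(n)}$ almost surely. By induction, using Lemma A3(b) with $j=1$, we get $Z_n(k)\ge e^{-o(n)}$ for every $k\ge K_0$. Hence
$$\epsilon_n=o(Z_n(k))\quad\text{almost surely}.\tag{8}$$
Apply Lemma A3(b) with $\zeta'\in(\zeta,\Lambda)$ and $L$ large. Eventually $1-\epsilon_n/Z_n(k)\ge\zeta/\zeta'$, which yields (3) for all $1\le j\le\delta n$. ∎

Now let $\sigma>0$ and write $g=g_{K_0}$. Put
$$b_{n,j}=\frac{\Gamma(n-K_0\sigma)\,V_{n,K_0+j}}{\sigma^j\,j!},\qquad\text{so that } b_{n,0}=g(n).$$
Let $\xi_1,\xi_2,\dots$ be i.i.d. with the Sibuya law $\mathbb P(\xi=\ell)=\sigma(1-\sigma)_{\ell-1}/\ell!$, for which $\mathbb E x^\xi=1-(1-x)^\sigma$.

We use Kolchin's representation (Pitman, 2006, Chapter 1). For a symmetric set $E$ of size vectors, summing over partitions of $[r]$ into $j$ blocks with sizes in $E$,
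$$\sum_A\prod_{S\in A}(1-\sigma)_{|S|-1}=\frac{r!}{\sigma^jj!}\,\mathbb P\big(\xi_1+\dots+\xi_j=r,\ \xi_{1:j}\in E\big).\tag{9}$$

**Lemma A4.** *Let $s,y\in(0,1)$ and $n'=\lceil sn\rceil$.*

*(a) If $y<1-s^\sigma$, there is $\delta>0$ such that $\sum_{0\le j\le\delta n}b_{n,j}y^j\le g(n')$ for large $n$.*

*(b) If $y>1-s^\sigma$, then $\sum_{0\le j\le\delta n}b_{n,j}y^j\ge(1-o(1))\,g(n')$ for every $\delta\in(0,1)$.*

*Proof.* Extend a partition of $[n']$ with $K_0$ blocks to $[n]$, placing $r$ indices in $j$ new blocks. The other $n-n'-r$ indices join old blocks, with total weight $(n'-K_0\sigma)_{n-n'-r}$. By (9),
$$\Pi(K_n=K_0+j\mid K_{n'}=K_0)=\frac{b_{n,j}}{g(n')}\,\mathbb E\varphi(\xi_1+\dots+\xi_j),\tag{10}$$
where
$$\varphi(r)=\prod_{i=0}^{r-1}\frac{n-n'-i}{n-K_0\sigma-1-i}\quad(r\le n-n'),\qquad\varphi(r)=0\quad(r>n-n').$$

For (a), choose $x\in(0,1-s)$ and $L$ with $\mathbb E[x^\xi;\xi\le L]\ge y$. Put $\delta=(1-s-x)/(2L)$. For large $n$ and $r\le L\delta n$, we have $\varphi(r)\ge x^r$. So the expectation in (10) is at least $y^j$ for $j\le\delta n$. Summing over $j$ proves (a).

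For (b), note that $\varphi(r)\le x_n^r$ with $x_n=(n-n')/(n-K_0\sigma-1)\to1-s$. For large $n$, the expectation in (10) is then at most $y^j$ for all $j$. It remains to show that $\Pi(K_n>K_0+\delta n\mid K_{n'}=K_0)\to0$.

By exchangeability, replace $[n']$ by a uniform subset of size $n'$, independent of the partition. Choose one representative from each of $\lceil\delta n\rceil$ blocks. The subset must contain at most $K_0$ of them. This has exponentially small probability, by Hoeffding's inequality for sampling without replacement. On the other hand,
$$\Pi(K_{n'}=K_0)\ge V_{n',K_0}(1-\sigma)_{n'-K_0}=e^{-o(n)},$$
because this product equals $g(n')$ up to a polynomial factor. ∎

*Proof of Theorem 3.* For the Dirichlet process, $\Lambda=\infty$ and $\gamma_k=\alpha$, so (3) with $j=1$ proves the theorem.

Let $\sigma>0$. Fix $I\ge0$, $s\in(0,1/2)$ and $y\in(1-s^\sigma,1)$. Apply Theorem 2 with $\zeta=y/\sigma$. Almost surely, for large $n$ and $0\le i\le I<j\le\delta n$,
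$$\Pi_n(K_n=K_0+i)\,b_{n,j}y^j\le\Pi_n(K_n=K_0+j)\,b_{n,i}y^i.$$
Summing over $i$ and $j$ and rearranging gives
$$\Pi_n(K_0\le K_n\le K_0+I)\le\frac{\sum_{0\le i\le I}b_{n,i}y^i}{\sum_{0\le j\le\delta n}b_{n,j}y^j}.$$
Fix $y_0\in(0,1-2^{-\sigma})$. By Lemma A4(a), the numerator is at most $y_0^{-I}g(\lceil n/2\rceil)$. Lemma A4(b) bounds the denominator. Hence, almost surely,
$$\Pi_n(K_n\le K_0+I)\le2y_0^{-I}\,\frac{g(\lceil n/2\rceil)}{g(\lceil sn\rceil)}+o(1).\tag{11}$$

(a) Let $0<\gamma<\gamma_{K_0}$. By (2), $g(i)/g(i+1)\ge1+\gamma/i$ for large $i$. So the ratio in (11) has limit superior at most $(2s)^\gamma$. Let $s\to0$ along a sequence.

(b) Substituting $t=v/x$ in (1) gives
$$g(n)=\int_0^1x^{\alpha+K_0\sigma-1}(1-x)^{n-K_0\sigma-1}H(x)\,dx,$$
where $H(x)=\sigma^{K_0}\int v^{-\alpha-K_0\sigma}(v/x)^\alpha h(v/x)f_\sigma(v)\,dv$ is nondecreasing. Tilting a beta law by a nondecreasing function does not lower its mean. Therefore
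$$1-\frac{g(n+1)}{g(n)}\ge\frac{\alpha+K_0\sigma}{n+\alpha},$$
and $\gamma_{K_0}\ge\alpha+K_0\sigma>0$.

(c) Counting partitions with $K_0-1$ singletons and one other block gives
$$1\ge\binom n{K_0-1}V_{n,K_0}(1-\sigma)_{n-K_0}\asymp n^{(K_0-1)\sigma}g(n).$$
It follows that $\liminf_ig(Ni)/g(i)\le N^{-(K_0-1)\sigma}$ for every integer $N\ge2$. Otherwise the preceding bound would fail along the powers of $N$. Use (11) with $s=1/(2N)$ and $n=2Ni$, then let $N\to\infty$. ∎

*Proof of Corollary 4.* For every $\alpha>-\sigma$,
$$\frac{V_{n,k+j}}{V_{n,k}}\ge\sigma^j(k-1)_j\ge\sigma^j(k-K_0+1)_j.$$
By Theorem 2, eventually $\sup_\alpha\Pi^\alpha_n(K_n=k)\le1/\sum_{0\le j\le\delta n}(\sigma\zeta)^j$. The right side tends to $1-\sigma\zeta$. Let $\zeta\uparrow1/\sigma$. ∎

### A.3 Multinomial processes

*Proof of Theorem 5(a) and of the case $K=\infty$.* Fix $k<K$ and $L\ge1$. If $K<\infty$, let $\lambda$ be the law of $J_1$ and let $N_k=K!/(K-k)!$. If $K=\infty$, let $\lambda(ds)=\rho(s)\,ds$ and $N_k=1$, and read $k/K$ as $0$.

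As in James et al. (2009), introduce $v=\Gamma_n/T$, where $\Gamma_n$ is an independent Gamma$(n,1)$ variable. Then
$$p(n_1,\dots,n_k)=N_k\int\frac{v^{n-1}}{\Gamma(n)}e^{-(1-k/K)\psi(v)}\prod_{c\le k}s_c^{n_c}e^{-vs_c}\lambda(ds_c)\,dv.\tag{12}$$
The integrand is the joint law of the partition, of $v$, and of the unnormalized occupied weights $s_c$.

By (4), there is $\rho_0>0$, not depending on $L$, and there is $v_0=v_0(L)$, such that
$$\int s^\ell e^{-vs}\rho(s)\,ds\ge\rho_0(\ell-1)!\,v^{-\ell}\qquad(v\ge v_0,\ \ell\le L).$$
Put $\bar s=\sum_cs_c$. In (12), replace $\prod_cs_c^{n_c}$ by $\bar s^{\,n}$ and restrict to $\{v\ge v_0,\ v\bar s\le(1+1/L)n\}$. Let $\nu_n$ be the image of this measure under $u=s/\bar s$. Since $v\bar s\le\Gamma_n$, the prior mass lost by the restriction is at most
$$\mathbb P\big(\Gamma_n\notin[n/2,(1+1/L)n]\big)+\mathbb P\big(T>n/(2v_0)\big).$$
This is exponentially small, because (4) gives $T$ an exponential moment. So $(\nu_n)$ is admissible.

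Let $\sum_cn_c=n-\ell$ with $\ell\le L$. After integrating out the weight of the last block, the integrand of $p(n_1,\dots,n_k,\ell)$ equals that of $\tilde p_n(n_1,\dots,n_k)$ times
$$\bar s^{\,-\ell}\,\frac{N_{k+1}}{N_k}\,e^{\psi(v)/K}\int s^\ell e^{-vs}\lambda(ds)\ \ge\ \Big(1-\frac kK\Big)\bar s^{\,-\ell}\int s^\ell e^{-vs}\rho(s)\,ds.$$
For $K=\infty$ this is an equality. For $K<\infty$, the law $e^{\psi(v)/K-vs}\lambda(ds)$ has nonnegative cumulants $K^{-1}\int s^\ell e^{-vs}\rho(s)\,ds$. Its moments therefore dominate its cumulants.

On the restricted set, the right side is at least $(1-k/K)\rho_0(\ell-1)!/(e\,n^\ell)$. Hence (5) holds with $j=1$, $W=1$ and $\kappa_\ell=(1-k/K)\rho_0/(e\ell)$.

Under Condition 3, $\sum_{\ell\le L}\kappa_\ell a_\ell\to\infty$ as $L\to\infty$. Lemmas A1(a) and A3 then give $\Pi_n(K_n=k)\to0$ almost surely for every $k<K$. ∎

*Proof of Theorem 5(b).* Write $f_G$ for the mixture density of $G$. By Lemma A2 with $k=K$ and Lemma A1(b), (G1) holds for $G$ with posterior probability tending to one, for each $\eta$.

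**Step 1: adding mass of order $1/n$ costs little.** Fix $C'\ge1$ and put $\varepsilon=1/(2C')$. Let $q_\theta=\min(f(\cdot\mid\theta)/f_0,M)$. By Dini's theorem and the uniform strong law on a compact set, we can choose $M\ge1$ so that eventually $\inf_\theta n^{-1}\sum_iq_\theta(X_i)\ge1-\varepsilon/2$.

Let $G$ satisfy (G1), and let $H$ be any probability measure on $\Theta$. Put $q_i=0$ at the exceptional indices, and $q_i=(1+\eta)^{-1}\int q_\theta(X_i)H(d\theta)$ elsewhere. For $\eta$ small enough,
$$0\le q_i\le\min\Big(\frac{f_H(X_i)}{f_G(X_i)},M\Big),\qquad\sum_iq_i\ge(1-\varepsilon)n.\tag{13}$$
Replace $G$ by $(1-t)G+tH$, with $0\le t\le C'/n$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the log-likelihood changes by at least
$$\sum_i\log\big(1+t(q_i-1)\big)\ge-C'\varepsilon-(C'M)^2/n.$$
For large $n$, the likelihood is therefore multiplied by at least $1/2$.

**Step 2: no weight is of order $1/n$.** We use the classical expansions (Zolotarev, 1986). Up to constant factors, $f_\sigma(x)$ is asymptotic to $x^{-1-\sigma}$ at infinity. At zero it is asymptotic to $x^{-(2-\sigma)/(2-2\sigma)}\exp(-Bx^{-\sigma/(1-\sigma)})$, with $B>0$.

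Fix $C>0$ and $s\in(0,1)$. Choose $x_0,x_1>0$ such that
$$f_\sigma(2x)\ge f_\sigma(x)/s\quad(x\le x_0),\qquad sf_\sigma(sx)\ge\tfrac12s^{-\sigma}f_\sigma(x)\quad(x>x_1).$$
If an injective map multiplies the posterior density, Jacobian included, by at least $Q$ on a set, then that set has posterior mass at most $1/Q$. We apply this to two parts of the event $\{\text{(G1)},\ w_K\le C/n\}$. In both, the map has the form of Step 1, with $C'$ not depending on $\eta$.

If $J_K\le x_0$, double $J_K$. This corresponds to $t\le C/n$, and $T$ changes by a factor $1+O(1/n)$. For large $n$ we may take $Q=1/(2s)$.

If $J_K>x_0$, then $T\ge x_0n/C$. So $I=\{c:J_c>x_1\}$ is nonempty for large $n$. For each fixed $I$, multiply $J_c$ by $s$ for $c\in I$. The new mixing measure is proportional to
$$TG+(s^{-1}-1)\sum_{c\notin I}J_c\delta_{\theta_c}.$$
Thus $t\le Kx_1/(sT)=O(1/n)$, and the new total mass is $sT(1+O(1/n))$. The posterior density is multiplied by at least
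$$\tfrac14\,s^{-\alpha}\big(s^{-\sigma}/2\big)^{|I|}\ge2^{-K-2}s^{-\alpha-\sigma}.$$

Summing over $I$ gives
$$\limsup_n\Pi_n(w_K\le C/n)\le2s+2^{2K+2}s^{\alpha+\sigma}.$$
Since $\alpha+\sigma>0$ and $s$ is arbitrary, $\Pi_n(w_K\le C/n)\to0$ almost surely.

**Step 3: every component is occupied.** Given the weights, atoms and data, label $K$ is unused with probability
$$\prod_i\Big(1-\frac{w_Kf(X_i\mid\theta_K)}{f_G(X_i)}\Big).$$
On (G1), this is at most $e^{-nw_K/2}$, by (13) with $H=\delta_{\theta_K}$. By Step 2 and symmetry, $\limsup_n\Pi_n(K_n<K)\le Ke^{-C/2}$ for every $C$. ∎

## Appendix B. Proofs of the results of Section 4

Let $\mathsf Q$ be the $\sigma$-finite measure under which $(u,\theta)$ has distribution
$$\frac{1}{K_0!\,\Gamma(1-\sigma)^{K_0}}\prod_{c\le K_0}u_c^{-1-\sigma}\,du\;\pi^{K_0}(d\theta),$$
and the pairs $(z_i,X_i)$ then follow $P_{u,\theta}$. The Dirichlet integral gives
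$$\mathsf Q(O_n,\ X_{1:n}\in\cdot)=\Pi(K_n=K_0,\ X_{1:n}\in\cdot)/g(n).\tag{14}$$
Below, $C$ denotes constants that do not depend on $n$. We use the bounds $\mathbb P(\xi=\ell)\le C\ell^{-1-\sigma}$ and $\mathbb P(\xi\ge x)\le Cx^{-\sigma}$.

*Proof of Theorem 6.* Call a partition *$\eta$-spread* if its $K_0-1$ largest blocks miss at least $\eta n$ indices.

**Step 1: a prior estimate.** An $\eta$-spread partition with $l=K_0+j$ blocks has $K_0$ blocks of size at least $\eta n/l$. In (9), choose these blocks in at most $l^{K_0}$ ways. Then condition on all the $\xi_i$ except one of the chosen ones. This gives, uniformly in $j$,
$$\Pi(K_n=l,\ \eta\text{-spread})\le C\,\frac{V_{n,l}\,n!}{\sigma^l\,l!}\,l^{K_0}\Big(\frac{\eta n}{l}\Big)^{-1-K_0\sigma}\le C\,b_{n,j}\,l^{2K_0+1}.\tag{15}$$
For $y\in(0,1)$, define the prior quantity
$$\Psi_n(y,\eta)=\mathbb E_\Pi\big[y^{K_n};\,K_n>K_0,\ \eta\text{-spread}\big]/g(n).$$
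Choose an integer $N$ and $y'$ with $y<y'<1-N^{-\sigma}$. Then $l^{2K_0+1}y^l\le Cy'^j$. By (15) and Lemma A4(a),
$$\Psi_n(y,\eta)\le C\Big(\frac{g(\lceil n/N\rceil)}{g(n)}-1\Big)+\frac{y^{\delta n}}{g(n)}.$$
The last term tends to zero. Log-convexity gives
$$1\le\frac{g(i)}{g(Ni)}\le\Big(\frac{g(i)}{g(i+1)}\Big)^{Ni}.$$
The right side has limit inferior $1$, because $\gamma_{K_0}=0$. Hence $\liminf_n\Psi_n(y,\eta)=0$ for all $y$ and $\eta$.

**Step 2: the base measure.** Put $y_i=1-2^{-i-1}$. Choose $n_1<n_2<\cdots$ with $\Psi_{n_i}(y_i,1/i)\le2^{-i}$, and let
$$\pi=\sum_{i\ge1}2^{-i}\,\mathcal N(n_i,1).$$
Let $B_n=\{\max_{l\le n}X_l\le n\}$. Given the partition, the first observations of the blocks are i.i.d. under $\Pi$. Each exceeds $n_i$ with probability at least $2^{-i-1}$. So $\Pi(B_{n_i}\mid A)\le y_i^{|A|}$.

Let $E_i$ be the event that the partition of $[n_i]$ is $(1/i)$-spread and has more than $K_0$ blocks. By (14),
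$$\int_{O_{n_i}\cap B_{n_i}}\frac{\Pi_{n_i}(E_i)}{\Pi_{n_i}(K_{n_i}=K_0)}\,d\mathsf Q=\frac{\Pi(E_i\cap B_{n_i})}{g(n_i)}\le2^{-i}.$$
These bounds are summable, and $O_n\cap B_n$ eventually holds $P_{u,\theta}$-almost surely. Therefore, for almost every true parameter, $\Pi_{n_i}(E_i)\to0$ almost surely.

**Step 3: partitions that are not spread.** There are none if $K_0=1$. Otherwise, fix a truth with distinct atoms and distribution function $F_0$. Let $4\eta$ be the Kolmogorov distance from $F_0$ to the mixtures with at most $K_0-1$ components. This distance is positive, by compactness of $[-\infty,\infty]$ and identifiability of Gaussian mixtures.

Condition on the atoms and on a partition that is not $\eta$-spread. The observations are then independent. Their average distribution function is within $\eta$ of a mixture with at most $K_0-1$ components, so it differs from $F_0$ by at least $3\eta$ at some point. By Hoeffding's inequality, the empirical distribution function lies within $\eta$ of $F_0$ with probability at most $2e^{-8\eta^2n}$.

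By the Glivenko–Cantelli theorem and Lemma A1(b), $\Pi_n(\text{not }\eta\text{-spread})\to0$ almost surely. A spread partition has at least $K_0$ blocks, and $\eta$-spread implies $(1/i)$-spread for large $i$. With Step 2, this proves the theorem. ∎

*Proof of Proposition 7.* Let $Y$ have density $f_\sigma$. By (1),
$$g_k(n)=\sigma^k\int_0^\infty t^{-k\sigma-1}h(t)\,\mathbb E\big[(1-Y/t)_+^{\,n-k\sigma-1}\big]\,dt.$$
Take $n=t_i^2$ with $i$ large. The first $i$ bumps of $h$ lie in $(0,2\sqrt n]$. The others lie in $[n^2,\infty)$, since $t_{i+1}=n^2$.

The expectation is at most $\exp\{-(n/2t)^\sigma\}$, and $h$ is bounded. So the range $t\le2\sqrt n$ contributes less than any power of $1/n$. The same holds for the term $e^{-t}$ on $t>2\sqrt n$.

On $t\ge n^2$, the expectation tends to one uniformly. Hence
$$g_k(n)\asymp\sum_{l>i}t_l^{-k\sigma}\asymp n^{-2k\sigma}.$$
Along this subsequence, $V_{n,k+1}/V_{n,k}\asymp n^\sigma g_{k+1}(n)/g_k(n)\asymp n^{-\sigma}$. Thus $\gamma_k=0$. ∎

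*Proof of Proposition 8.* Fix $\eta\in(0,1/K_0)$. For $j\ge0$, let $E_{n,j}$ be the event that $K_n=K_0+j$ and at least $K_0$ blocks have size at least $\eta n$. Let $\mathsf Q_\eta$ be the finite measure obtained by restricting $\mathsf Q$ to $\{\min_cu_c\ge\eta\}$. We claim that
$$\big\|\Pi(E_{n,j},\,X_{1:n}\in\cdot)/b_{n,j}-\mathsf Q_\eta(X_{1:n}\in\cdot)\big\|_{TV}\to0.\tag{16}$$

Fix $L$. By the argument for (15), the partitions in $E_{n,j}$ with more than $K_0$ blocks larger than $L$ have prior mass at most $Cb_{n,j}L^{-\sigma}$, with $C$ free of $L$.

For large $n$, every other partition in $E_{n,j}$ arises $j!$ times from the following construction. Choose ordered disjoint sets $S_1,\dots,S_j$ of sizes $\ell_1,\dots,\ell_j\le L$, with total size $r$. Then divide the remaining indices into $K_0$ blocks of size at least $\eta n$. For fixed $\ell_1,\dots,\ell_j$, the contribution to $\Pi(E_{n,j},X_{1:n}\in\cdot)$ is
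$$\frac{V_{n,K_0+j}}{j!}\,\frac{n!\,\Gamma(n-r-K_0\sigma)}{(n-r)!}\prod_i\frac{(1-\sigma)_{\ell_i-1}}{\ell_i!}=(1+o(1))\,b_{n,j}\prod_i\mathbb P(\xi=\ell_i)$$
times an average, over $(S_i)$, of product measures. In each product, the $X_{S_i}$ have density $m$. The other observations follow $\mathsf Q$, restricted to the event that each label is used at least $\eta n$ times.

This restricted measure is within $o(1)$ of $\mathsf Q_\eta$ in total variation, by the law of large numbers and dominated convergence. For the domination, Markov's inequality applied to the product of the label counts bounds the probability of the restriction by $\eta^{-K_0}\prod_cu_c$, which is $\mathsf Q$-integrable.

Replace the restricted measure by $\mathsf Q_\eta$ and condition on $(u,\theta)$. The averaged law then has a density with respect to $P_{u,\theta}$, namely the U-statistic with kernel $\prod_iR(S_i)$, where $f_0=f_{u,\theta}$. By Condition 3 this kernel has mean one, so the U-statistic tends to one in $L^1$. Integrating over $(u,\theta)$, summing over the sizes and letting $L\to\infty$ proves (16).

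Applying (16) for $j$ and for $0$ gives
$$\frac{b_{n,0}\,\Pi_n(E_{n,j})}{b_{n,j}\,\Pi_n(E_{n,0})}\to1\quad\text{in }\mathsf Q_\eta\text{-measure}.$$
For a truth with $d>8(K_0+j)\eta$, (G2) and (8) give $\Pi_n(E_{n,i})\sim\Pi_n(K_n=K_0+i)$ almost surely, for $i\in\{0,j\}$. Letting $\eta\to0$ covers almost every truth. ∎

## Appendix C. Details on Condition 2

**Part (iii).** It suffices to find a Vapnik–Chervonenkis class $\mathcal D$ with the following property: every $f\in\mathcal F_k$ with $\|f-f_0\|_1>\varepsilon$ satisfies $|P_f(D)-P_{f_0}(D)|>\varepsilon/4$ for some $D\in\mathcal D$. Since $L^1$ is separable, $\mathcal D$ may be taken countable. Reject when the empirical measure differs from $P_{f_0}$ by more than $\varepsilon/8$ on some member of $\mathcal D$. By the Vapnik–Chervonenkis inequality, both errors tend to zero uniformly.

- If $\mathcal X$ is countable, take the subsets of a finite set whose $P_{f_0}$-mass exceeds $1-\varepsilon/4$.
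- If $\Theta$ is a compact metric space and the kernel is continuous in $\theta$, then $\mathcal F_k$ is compact in $L^1$ by Scheffé's lemma. Take the sets $\{f_i>f_0\}$ for a finite $\varepsilon/8$-net $(f_i)$.
- For an exponential family with statistic $t(x)$ and carrier density $b(x)$, work on $\{b>0\}$ and fix an integer $N>4k/\varepsilon$. Take the sets
$$D=\Big\{x:\sum_{c\le k}\big\lfloor Nu_cf(x\mid\theta_c)/f_0(x)\big\rfloor\ge N\Big\}.$$
For $f=f_{u,\theta}$ we have $\{f\ge(1+k/N)f_0\}\subset D\subset\{f\ge f_0\}$. Hence $P_f(D)-P_{f_0}(D)>\varepsilon/2-k/N>\varepsilon/4$. Each $D$ is a fixed Boolean combination of $kN$ half-spaces in the variable $(t(x),\log(f_0(x)/b(x)))$, so these sets form a Vapnik–Chervonenkis class.

**Part (i).** In the compact case, $\mathcal F_{K_0-1}$ is closed, so (i) only says that $K_0$ is minimal. For Gaussian kernels, consider an $L^1$-convergent sequence in $\mathcal F_{K_0-1}$. A component whose weight stays away from zero is tight and uniformly integrable, so its mean and covariance stay in a compact set of nondegenerate parameters. The limit is thus a Gaussian mixture with fewer than $K_0$ components. It differs from $f_0$ by identifiability (Yakowitz and Spragins, 1968).

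**Part (ii).** In an exponential family, KL is continuous at interior natural parameters. So (ii) holds when each $\theta_c^0$ is interior and belongs to the support of $\pi$.
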